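# The Asymptotic Approximation Threshold of Long-term User Selection in Privacy-preserving Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how far the guarantee of LEPA, a long-term crowdsensing auction of Zhang, He, Zhang and Chen, can be improved. In every time slot, each task needs at least $r$ noisy reports, and each user can serve at most $\theta$ tasks at a cost in $[1,\kappa]$. Each user must also be selected in a fraction $D\le 1/2$ of the slots. We identify an explicit number $\rho=\rho(D,\kappa,\theta,r)$ that is the best polynomial-time ratio for total cost, up to lower-order terms as $\rho$ grows, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For equal costs and $\theta\ge r$, it is $(1-(r/\theta)^D)/D$. Our main result is a lower bound of $\rho-O(\sqrt\rho)$ under that assumption. The recently announced Unique Games Theorem sharpens it to $\rho-O(\ln\rho)$. An off-line algorithm attains $\rho+6$. When capabilities are public, an on-line auction without queues attains $\rho+4\kappa+5$ and is truthful in expectation over the whole horizon. Every on-line auction that is truthful in this sense has ratio at least $(1-D)\kappa$.

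## 1. Introduction

### 1.1 Motivation

A real-time crowdsensing service buys data from the same users again and again. Users protect their privacy by adding noise, so each task needs several reports. Users who are rarely selected leave, so each must be selected at a minimum rate $D$. LEPA [1] handles both requirements with virtual queues and a greedy auction. Its approximation bound concerns a surrogate objective in a single slot, and it grows at least linearly with the total demand. The best possible guarantee over the whole horizon was left undetermined.

Two simple strategies give reference points. Selecting everybody in every slot has ratio at most $\kappa/D$. Covering each slot greedily, and then adding each user to her cheapest slots, has ratio $\ln\theta+O(1)$. When $\kappa=r=1$ and $D\approx1/\ln\theta$, both bounds are about $\ln\theta$. We show that the true answer there is $(1-1/e+o(1))\ln\theta$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we find the leading term for all other parameters with $D\le1/2$.

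A lower bound faces three obstacles. First, participation puts a floor under the optimum. A hard covering instance loses its gap if its small covers use a negligible fraction of the users. Second, one small cover is not enough, because the optimum needs a family of covers that spreads the work evenly. Third, obtaining the exact dependence on $\theta$ requires our construction to hide covers of density $p$ using tasks with only about $1/p$ relevant users.

### 1.2 Summary of Main Contributions

Throughout, $D\le1/2$, ratios refer to total cost, and $\rho$ is defined in (3).

- **Lower bound (Theorem 10).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $\rho-C\sqrt\rho$ for large $\rho$, where $C$ is an absolute constant. This holds even off-line and with known costs. Given the Unique Games Theorem [20], the loss $C\sqrt\rho$ becomes $C\ln\rho$.
- **Matching algorithm (Theorem 6).** An off-line algorithm has ratio $\rho+6$.
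- **Truthful auction (Theorems 5 and 6).** With public capabilities, ratio $\rho+4\kappa+5$ is attained by an on-line auction that is individually rational and truthful in expectation over the whole horizon. It subtracts one fixed discount from every bid, where LEPA subtracts a queue term.
- **Cost of truthfulness (Theorem 11).** Every on-line auction that is truthful in this sense has ratio at least $(1-D)\kappa$, whatever its running time.

### 1.3 Organization of This Paper

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 defines $\rho$ and gives the algorithms. Section 5 proves the upper and lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Related Work

Gao et al. [2] combined long-term participation with Lyapunov optimization and VCG payments, which need an exact optimization in each slot. LEPA [1] added privacy and used the greedy analysis of Jin et al. [3]. Later work treats forward-looking agents under quotas or other long-term constraints [4, 5, 6], in models without a hard covering problem in each slot.

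A second line of work concerns covering itself. Feige [7] established the logarithmic threshold for set cover, and Trevisan [8] proved hardness $\ln\theta-O(\ln\ln\theta)$ for sets of size $\theta$. Hardness with many disjoint covers appears in [9, 11]. Hardness with dense covers appears in work on hypergraph vertex cover [10, 11, 12]. These results describe the two extremes, where either the set size or the density of the covers limits the ratio.

The closest result between the extremes is due to Saket and Sviridenko [13]. For set cover with set size $\Delta$ and frequency $k$, they gave the ratio $(k-1)(1-\Delta^{-1/(k-1)})+1$. For $k$ of order $\log\Delta$, they gave a nearly matching integrality gap and hardness $\Omega(\log\Delta/(\log\log\Delta)^2)$. Our formula for $\kappa=1$ has the same shape, and our rounding is in the same spirit. Our problem, however, has unbounded frequency, multiple demands, changing costs and a participation constraint. To our knowledge its threshold has not been determined before.

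Our reduction borrows pairwise independent tests from Austrin and Mossel [14] and smoothing from Khot [15]. It replaces distributions one coordinate at a time, as in Mossel [16] and Wenner [17]. The additional ingredient is the distribution in Lemma 7, which gives the sharp leading constant from the published 2-to-1 Games Theorem [18, 19]. The auction uses the decomposition method of [21, 22] and the sampled payments of [23].

## 3. Problem Formulation

### 3.1 System Overview

A fusion center works with $n$ users over $T$ slots. Slot $t$ has a set of requested tasks, possibly empty. Task $j$ can be served by the users in $N_j(t)$, and each user lies in at most $\theta$ of these sets. A selected user serves all her tasks and bears a cost $c_i(t)\in[1,\kappa]$. This cost combines sensing and privacy, and corresponds to $c_i^s+\epsilon c_i^p$ in [1]. Tasks, capabilities and costs may change arbitrarily between slots.

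### 3.2 Privacy versus Accuracy

LEPA converts a privacy level $\epsilon$ and an accuracy target into a required number of reports, proportional to $1/\epsilon^2$. We take these demands as input. They are integers with $r\le r_j(t)\le|N_j(t)|$, so stronger privacy means larger $r$. Define

$$\Theta=\max\{1,\ \theta\min\{1,\kappa/r\}\},\qquad L=\ln\Theta,\qquad g(x)=1-e^{-Lx}.$$

Privacy affects our bounds only through $\Theta$.

### 3.3 Auction Model

Capabilities are public and costs are private. In each slot, every user bids a number in $[1,\kappa]$. An *on-line* auction selects the winners of a slot without seeing later slots.

**Definition 1 (Truthfulness).** An auction is *truthful* if, for every cost sequence of a user and all fixed bid sequences of the others, bidding her costs maximizes her expected total payment minus cost.

**Definition 2 (Individual Rationality).** An auction is *individually rational* if every winner is paid at least her bid.

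Definition 1 covers deviations across slots, whereas [1] considers one slot at a time.

### 3.4 Design Objective

Let OPT be the minimum of $\sum_{i,t}c_i(t)x_i(t)$ over $x_i(t)\in\{0,1\}$, subject to

$$\sum_{i\in N_j(t)}x_i(t)\ge r_j(t)\quad\text{for all }j,t,\tag{1}$$

$$\sum_t x_i(t)\ge DT\quad\text{for all }i.\tag{2}$$

This is the long-term problem of [1] with each winner paid her cost. An algorithm has *ratio* $R$ if it always satisfies (1) and (2), and its expected cost is at most $R\cdot\mathrm{OPT}$. A lower bound on cost also bounds the payments of an individually rational auction with truthful bidders. When $\kappa=1$ costs are known, and OPT is exactly the optimal total payment.

The rationals $D\in(0,1/2]$ and $\kappa\ge1$ and the integers $\theta,r\ge1$ are fixed parameters. All constants hidden in $O(\cdot)$ are absolute.

## 4. Long-term Incentive Mechanism

### 4.1 Mathematical Formulation

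The threshold is

$$\rho=\max\left\{\frac{\varphi\,g(p_1)+(1-\varphi)\kappa\,g(p_2)}{\varphi\,p_1+(1-\varphi)\kappa\,p_2}\ :\ \varphi,p_1,p_2\in[0,1],\ \ \varphi p_1+(1-\varphi)p_2\ge D\right\}.\tag{3}$$

The formula describes the hard instances. A fraction $\varphi$ of the slots is cheap and the rest are expensive. The optimum selects fractions $p_1$ and $p_2$ of the users in them, while an efficient algorithm must select about $g(p_1)$ and $g(p_2)$.

**Lemma 1.**

(a) Every random pair $(c,x)\in[1,\kappa]\times[0,1]$ with $\mathbb Ex\ge D$ satisfies $\mathbb E[c\,g(x)]\le\rho\,\mathbb E[cx]$.

(b) If $\kappa=1$, then $\rho=(1-\Theta^{-D})/D$.

(c) In general, $\frac15\min\{L,\kappa/D\}\le\rho\le\min\{L,\kappa/D\}$.

*Proof.* (a) Replace $c$ by a random element of $\{1,\kappa\}$ with conditional mean $c$. Neither side changes. Then replace $x$ by its conditional mean given the new $c$. By concavity the left side does not decrease, and the right side is unchanged. The resulting law has the form in (3).

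(b) Apply Jensen's inequality and note that $g(x)/x$ is nonincreasing. Equality holds at $p_1=p_2=D$.

(c) The upper bound follows from $g(x)\le\min\{1,Lx\}$. For the lower bound, take $(\varphi,p_1,p_2)=(D,1,D/\kappa)$, and use $g(x)\ge(1-1/e)\min\{1,Lx\}$ and $(1-D)/(2-D)\ge1/3$. ∎

### 4.2 On-line Auction Transformation

The dual of (3) gives a constant that takes the place of the virtual queues.

**Lemma 2.** There is a rational $\sigma\ge0$ such that, for all $c\in[1,\kappa]$ and $x\in[0,1]$,

$$c\left(g(x)+\tfrac92x\right)\le(\rho+5)\big((c-\sigma)x+\sigma D\big).$$

*Proof.* By Lemma 1(a), the convex hull of the points $(x,\ c(g(x)-\rho x))$ misses the open quadrant $(D,\infty)\times(0,\infty)$. Separate the two sets by a line. The line is not vertical, because the hull contains a point with $x=1>D$. Hence $c(g(x)-\rho x)\le u(D-x)$ for some $u\ge0$.

Choose $u'\in[u,u+1/2]$ so that $\sigma=u'/(\rho+5)$ is rational. Then $u(D-x)\le u'(D-x)+cx/2$, and the claim follows. ∎

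### 4.3 Auction Design

Fix a slot and drop the index $t$. A *cover* is a set of users satisfying (1), and a *fractional cover* is a vector in $[0,1]^n$ satisfying (1). Put $\ell=\lceil\ln(16\Theta)\rceil$, and let

$$G(x)=\begin{cases}1-(1-x)^\ell,&x<1/2,\\ 1,&x\ge1/2.\end{cases}$$

**Lemma 3.** We have $G(x)\le g(x)+\frac92x$ on $[0,1]$. Moreover, let $x$ be a fractional cover, and let $X$ contain each user $i$ independently with probability $G(x_i)$. Then the deficit $\mathrm{def}_j=(r_j-|X\cap N_j|)^+$ has expectation at most $1/(4\Theta)$.

The proof is in Appendix A.

**Algorithm 1 (Off-line Selection).**

1. Solve the linear relaxation of (1) and (2), obtaining $x$.
2. In slot $t$, select each user $i$ independently with probability $G(x_i(t))$.
3. Fill each task's deficit with its cheapest unselected users.
4. Add each user to her $\lceil DT\rceil$ cheapest slots.

Step 3 need not be monotone in the bids. The auction therefore makes its repairs from a reserve that does not depend on them.

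Let $x^0$ be a fractional cover minimizing $|x^0|=\sum_ix_i^0$. Let $H=\{i:x_i^0\ge1/2\}$ and $N_j'=N_j\setminus H$. Define the *reserve* by

$$y_i=1\quad(i\in H),\qquad y_i=\sum_{j:\,i\in N_j'}\frac1{2\Theta|N_j'|}\quad(i\notin H).$$

There are at most $\theta|x^0|/r\le\Theta|x^0|$ tasks, and $|H|\le2|x^0|$. Therefore

$$\sum_iy_i\le\tfrac52|x^0|.\tag{4}$$

**Lemma 4.** Given a rational fractional cover $x$, one can compute in polynomial time a distribution on covers that selects user $i$ with probability exactly $\min\{1,G(x_i)+y_i\}$.

*Proof.* Put $z_i=G(x_i)+y_i$. We first find, for any weights $w\ge0$, a cover $S$ with $w(S)\le w\cdot z$.

Start from $X\cup H$, with $X$ as in Lemma 3. If task $j$ is still short, its unselected users all lie in $N_j'$. Their number exceeds

$$|N_j|-r_j\ge\sum_{i\in N_j}(1-x_i^0)\ge|N_j'|/2.$$

Filling the shortage with those of least weight gives

$$w(S)\le w(X)+w(H)+\sum_{j:\,N_j'\ne\emptyset}2\,\mathrm{def}_j\,\frac{w(N_j')}{|N_j'|}.$$

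By Lemma 3, the right side has expectation at most $w\cdot z$. Its conditional expectations can be computed by dynamic programming, so $S$ can be found deterministically.

We now follow Carr and Vempala [21]. Consider the linear program that packs covers fractionally under the capacities $z$. Its dual minimizes $w\cdot z$ over $w\ge0$ subject to $w(S)\ge1$ for all covers. The procedure above separates every $w$ with $w\cdot z<1$. The ellipsoid method therefore yields polynomially many covers that support a packing of value at least 1, and hence a distribution with marginals at most $z$. If there are no tasks, use the empty cover instead. Finally, add each unselected user with the probability that raises her marginal to $\min\{1,z_i\}$. ∎

**Algorithm 2 (Fixed-discount Auction, slot $t$).**

1. If $\lceil Dt\rceil>\lceil D(t-1)\rceil$, select everybody, pay each user $\kappa$, and end the slot.
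2. With a deterministic solver, find a fractional cover $x$ minimizing $\sum_i(b_i-\sigma)x_i$.
3. Draw the winners by Lemma 4. Write $a_i(b_i)$ for the selection probability of user $i$, with the other bids fixed.
4. For each winner $i$, draw $b'$ uniformly from $[b_i,\kappa]$ and pay $b_i+(\kappa-b_i)\,a_i(b')/a_i(b_i)$.

Counting a uniform draw as one operation, as in [23], both algorithms run in polynomial time.

## 5. Theoretical Analysis

### 5.1 Achievable Guarantees

**Theorem 5 (Truthfulness and Individual Rationality).** Algorithm 2 is truthful and individually rational.

*Proof.* Let $x$ and $x'$ be the solutions in Step 2 for bids $b_i<b_i'$. Adding the two optimality inequalities gives $x_i\ge x_i'$. Since $G$ is nondecreasing and $y$ ignores the bids, $a_i$ is nonincreasing.

A user with cost $c$ who bids $b$ has expected utility $(b-c)a_i(b)+\int_b^\kappa a_i(z)\,dz$ in that slot. This is largest at $b=c$. A bid affects no other slot, so Definition 1 holds. Every payment is at least the bid. ∎

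**Theorem 6 (Approximation Bounds).** Algorithm 1 has ratio $\rho+6$. Under truthful bidding, Algorithm 2 has ratio $\rho+4\kappa+5$.

*Proof.* Both algorithms satisfy (1) and (2) by construction.

*Algorithm 1.* Fix a slot and a task $j$. Call a user of $N_j$ *light* if $x_i<1/2$. Let $h$ be $r_j$ minus the number of other users in $N_j$, all of whom are selected. A deficit can occur only if $h\ge1$. In that case the light users have total mass at least $h$.

Each user added for $j$ in Step 3 costs at most $\bar c_j$, the $h$-th smallest cost of a light user. The $h-1$ cheapest light users have mass at most $(h-1)/2$, so the remaining ones have mass at least 1. Thus $\bar c_j\le\sum_{i\in N_j}c_ix_i$. Also $\bar c_j\le\kappa\le(\kappa/r)\sum_{i\in N_j}c_ix_i$. Summing over tasks gives $\sum_j\bar c_j\le\Theta\sum_ic_ix_i$.

By Lemma 3, Steps 2 and 3 have expected cost at most $\sum_{i,t}c_i(t)\big(g(x_i(t))+5x_i(t)\big)$. Lemma 1(a), applied to a uniformly random pair $(i,t)$, bounds this by $(\rho+5)\mathrm{OPT}$. Step 4 costs at most OPT.

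*Algorithm 2.* Let $x^*$ be an optimal schedule, and define $x(t)$ by Step 2 in every slot. Lemmas 3 and 2, followed by the optimality of $x(t)$, give

$$\sum_{i,t}c_i(t)G(x_i(t))\le(\rho+5)\sum_{i,t}\big((c_i(t)-\sigma)x_i^*(t)+\sigma D\big)\le(\rho+5)\mathrm{OPT}.$$

The last step uses (2) for $x^*$. By (4), the reserves add at most $\frac52\kappa\sum_t|x^0(t)|\le\frac52\kappa\,\mathrm{OPT}$. Step 1 adds at most $\kappa n\lceil DT\rceil\le\kappa\,\mathrm{OPT}$. ∎

### 5.2 Computational Lower Bound

A *$d$-to-1 game* has vertex sets $U,V$, alphabets $\Sigma_U,\Sigma_V$, and a distribution on edges $(u,v,\pi)$. Each map $\pi:\Sigma_V\to\Sigma_U$ is exactly $d$-to-1. The value of a labeling $\chi$ is $\Pr[\pi(\chi(v))=\chi(u)]$. We use the following statement.

> $(\mathrm H_d)$ For every $\varepsilon_0>0$ there are fixed alphabets for which it is NP-hard to distinguish $d$-to-1 games with a labeling of value at least $1-\varepsilon_0$ from those in which every labeling has value at most $\varepsilon_0$.

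$(\mathrm H_2)$ is the 2-to-1 Games Theorem [18, 19]. $(\mathrm H_1)$ is the Unique Games Theorem, announced in the preprint [20]. We treat $d\in\{1,2\}$ together and write $\operatorname{err}(p)=(400p)^{1/d}$.

The first lemma gives a local distribution that always covers, yet looks conditionally independent in small views. A *block* is an $s\times d$ binary matrix.

**Lemma 7.** For every rational $p\in(0,1/400]$ there are integers $s,m$ with $1\le msp\le1+\operatorname{err}(p)$, a rational distribution $\mu$ on $m$-tuples of blocks, and a distribution $\nu$ on blocks, such that:

1. Under $\mu$, some block always has a 1 in every column.
2. Under both $\mu$ and $\nu$, every row has law $\mathrm{Ber}(p)^{\otimes d}$.
3. The laws $\mu$ and $\nu^{\otimes m}$ agree on any two of the $ms$ rows, and on any single column of a single block.
4. The law $\nu$ is a mixture of distributions with i.i.d. rows.

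The second lemma turns this into a hard weighted instance.

**Lemma 8.** Assume $(\mathrm H_d)$. Fix $p,s,m$ as in Lemma 7, put $k=ms$, and fix a rational $\eta\in(0,1/2]$ and an integer $Q\ge1$. Given a distribution on tuples $(z_1,\dots,z_k)\in Z^k$ whose $k$ marginals all equal a law $w$, it is NP-hard to distinguish the following cases.

- **Yes.** There are sets $C_1,\dots,C_Q\subseteq Z$, each avoided by the tuple with probability at most $2\eta$, whose indicators are i.i.d. $\mathrm{Ber}(p)$ under $w$.
- **No.** Every $f:Z\to[0,1]$ satisfies $\mathbb E\prod_{i=1}^kf(z_i)\ge(\mathbb E_wf)^k-3\eta$.

The third lemma produces a single slot. From now on, $\Lambda=\lceil L\rceil$ exceeds a large absolute constant, and $\Delta=\lfloor\Theta/\Lambda^6\rfloor$.

**Lemma 9.** Assume $(\mathrm H_d)$ and fix a rational $p\in[\Lambda^{-2},1]$. There are a constant $Q$ and a randomized reduction with the following behavior. It takes a 3SAT formula and any $n$ above a fixed polynomial in its size. In time polynomial in $n$, it outputs a hypergraph with $n$ vertices, at most $\Delta n/2$ edges and maximum degree at most $\Delta$. With probability at least $0.9$:

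- If the formula is satisfiable, there is a list of $Q$ vertex covers of average size at most $(1+1/\Lambda)pn$, and every vertex lies in at least $pQ$ of them.
- Otherwise, every vertex cover has size at least $\big(1-\operatorname{err}(p)-10(\ln\Lambda)/L\big)\,g(p)\,n$.

These lemmas are proved in Appendices B, C and D.

**Theorem 10 (Lower Bound).** There is an absolute constant $C$ such that the following holds for all parameters with $D\le1/2$ and $\rho\ge C$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $\rho-C\sqrt\rho$. Given also $(\mathrm H_1)$, none has ratio $\rho-C\ln\rho$. Both statements apply even to off-line algorithms whose own output is excused from (2).

*Proof.* By Lemma 1(c), $\rho\le L\le\Lambda$, so $\Lambda$ is large.

*Choosing the slot types.* We find a rational feasible point $(\varphi,p_1,p_2)$ of (3) with $p_1,p_2\ge\Lambda^{-2}$, value at least $\rho-2$, and denominator

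$$W:=\varphi p_1+(1-\varphi)\kappa p_2\ge\kappa\Lambda^{-5}.$$

Note that $g'\ge L-1\ge\rho-1$ on $[0,\Lambda^{-2}]$.

If $\kappa\le\Lambda^3$, take a maximizer and raise any $p_i$ below $\Lambda^{-2}$ to that level. The numerator grows by at least $\rho-1$ times the growth of the denominator, so the value stays at least $\rho-1$. A small feasible perturbation makes the point rational. Here $W\ge\Lambda^{-2}\ge\kappa\Lambda^{-5}$.

If $\kappa>\Lambda^3$, take $(1/2,1,\Lambda^{-2})$, which is feasible because $D\le1/2$. Its value is at least $(L-1)\kappa p_2/(1+\kappa p_2)\ge L-2$, and $W\ge\kappa\Lambda^{-2}/2$.

*The instance.* Apply Lemma 9 to one formula with $p_1$ and with $p_2$, using the same large $n$. Both outputs behave as stated with probability at least $0.8$. The $n$ vertices are the *main users*. In a fraction $\varphi$ of the slots, they cost 1 and the tasks are the edges of the first hypergraph. In the other slots, they cost $\kappa$ and the tasks are the edges of the second. Choose $T$ so that the number of slots of each type is a multiple of its $Q$.

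Every task has demand $r$. In each slot, split the tasks into at most $\lceil\Delta n/(2\theta)\rceil$ groups of size at most $\theta$. Give each group its own $r-1$ *helpers*, who can serve all its tasks. The same helpers are reused across slots and always cost 1. No user serves more than $\theta$ tasks. Since $\Theta\le\kappa\theta/r$, for large $n$ the number of helpers is at most

$$\frac{r\Delta n}{2\theta}+r\le\frac{\kappa n}{\Lambda^6}\le\frac{Wn}{\Lambda}.$$

*Satisfiable case.* Select all helpers in every slot, and cycle through the list of vertex covers within each slot type. Every main user is selected at rate at least $\varphi p_1+(1-\varphi)p_2\ge D$. Hence

$$\mathrm{OPT}\le(1+2/\Lambda)\,WnT.\tag{5}$$

*Unsatisfiable case.* Each task has only $r-1$ helpers, so the selected main users form a vertex cover in every slot. Let $(c,p)$ equal $(1,p_1)$ with probability $\varphi$ and $(\kappa,p_2)$ otherwise. Then $\mathbb E[cp]=W$ and $(\rho-2)W\le\mathbb E[c\,g(p)]\le\rho W$. Every schedule satisfying (1) costs at least

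$$\left(\rho-2-\frac{\mathbb E[c\operatorname{err}(p)g(p)]}{W}-\frac{10\rho\ln\Lambda}{L}\right)WnT.\tag{6}$$

The last term in the parentheses is $O(\ln\rho)$, because $\rho\le L$ and $\ln(x+1)/x$ is decreasing. For $d=1$, the term before it is at most 400. For $d=2$, it is at most $20\sqrt\rho$, since Cauchy–Schwarz and $g^2\le g$ give

$$\mathbb E[c\sqrt p\,g(p)]\le\sqrt{\mathbb E[cp]\ \mathbb E[c\,g(p)]}\le W\sqrt\rho.$$

*Conclusion.* Let $R$ be the quotient of (6) by the right side of (5). Then $R\ge\rho-O(\sqrt\rho)$ for $d=2$, and $R\ge\rho-O(\ln\rho)$ for $d=1$. Suppose an algorithm has ratio $R-1$. In the satisfiable case, Markov's inequality shows that its cost falls below (6) with probability at least $1/R$. In the other case it never does. A constant number of repetitions therefore decides 3SAT with bounded error. ∎

### 5.3 Incentive Lower Bound

**Theorem 11.** Every truthful on-line auction has ratio at least $(1-D)\kappa$.

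*Proof.* Assume $\kappa>1$, since otherwise the claim is trivial. The participation constraint alone forces the bound. Take one user, no tasks, and $T$ with $DT$ an integer.

Let $a_t(c)$ be her selection probability in slot $t$ under the bids $c$. It depends only on $c_1,\dots,c_t$. Let $U(c)$ be her expected truthful utility. Truthfulness says

$$U(c')\ge U(c)+\sum_ta_t(c)(c_t-c_t').\tag{7}$$

As in Myerson [25], it follows that $a_t$ is nonincreasing in $c_t$, and that $U$ changes along coordinate $t$ by the integral of $-a_t$. Raising $c_1,c_2,\dots$ to $\kappa$ in that order gives

$$U(c)=U(\kappa,\dots,\kappa)+\sum_t\int_{c_t}^\kappa a_t(\kappa,\dots,\kappa,z)\,dz.$$

Put $\alpha_t=a_t(\kappa,\dots,\kappa)$. Suppose $c_t<\kappa$, and let $c'$ be $c$ with $c_t$ raised to $\kappa$. Then (7) and the last display give

$$a_t(c)(\kappa-c_t)\ge U(c)-U(c')\ge\alpha_t(\kappa-c_t).$$

So $a_t(c)\ge\alpha_t$ whenever $c_t<\kappa$. Also $\sum_t\alpha_t\ge DT$ by (2).

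Give cost 1 to the $DT$ slots with the smallest $\alpha_t$, and cost $\kappa'\in(1,\kappa)$ to the others. Then $\mathrm{OPT}=DT$, while the auction's expected cost is at least $\kappa'(1-D)DT$. Let $\kappa'\to\kappa$. ∎

## 6. Conclusion

For $D\le1/2$, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time cost ratio for LEPA's long-term problem is $(1+o(1))\rho$ as $\rho\to\infty$. With public capabilities, the fixed-discount auction attains this when $\kappa=o(\rho)$. For every $\kappa$, it is within a constant factor of the best efficient truthful on-line auction.

Three limits remain. Theorem 10 has large constants, so it says nothing about parameters as small as those simulated in [1]. The upper bounds concern cost, and the payments of Algorithm 2 may exceed its cost by a factor of up to $\kappa$. Finally, we do not treat users who misreport their capabilities.

## Appendix A. Proof of Lemma 3

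Put $z=e^{-\ell/2}\le1/4$, and note that $\ell\ge3$. For $x\ge1/2$ we have $e^{-\ell x}\le1/4\le x/2$. For $x<1/2$,

$$e^{-\ell x}-(1-x)^\ell\le\ell e^{-(\ell-1)x}\,\frac{x^2}2\le\frac{\ell x}{2e(\ell-1)}\le\frac x2.$$

In both cases $G(x)\le1-e^{-\ell x}+x/2\le g(x)+(\ell-L)x+x/2$. Since $\ell-L\le4$, the first claim follows.

Fix a task, and define its light users and residual demand $h$ as in Theorem 6. We may assume $h\ge1$. Let $Y_i$ indicate that light user $i$ is selected, and let $Y=\sum_iY_i$. Then $\mathrm{def}_j=(h-Y)^+$.

Since $G(x_i)\ge1-e^{-\ell x_i}$, we have $\mathbb Ez^{Y_i}\le z+(1-z)e^{-\ell x_i}$. The logarithm of the right side is convex in $x_i$. It equals 0 at $x_i=0$ and is at most $\ln(2z)$ at $x_i=1/2$. Hence $\mathbb Ez^{Y_i}\le(2z)^{2x_i}$. The light users have mass at least $h$, so $\mathbb Ez^Y\le(2z)^{2h}$.

Finally, $(h-Y)^+\le z^{Y-h+1}$, and therefore

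$$\mathbb E\,\mathrm{def}_j\le z(4z)^h\le4z^2\le\frac1{4\Theta}.\qquad∎$$

## Appendix B. Proof of Lemma 7

Call a block *full* if it has a 1 in every column. We first construct $\nu$ and a law $\lambda$ on one block. The law $\lambda$ will agree with $\nu$ on every set of at most two rows and on every column. It will be full with probability at least a number $\alpha\in(0,1)$.

**One block, $d=1$.** Take $s=1$, $\lambda=\nu=\mathrm{Ber}(p)$ and $\alpha=p$.

**One block, $d=2$.** Take $s=\lfloor p^{-1/2}\rfloor\ge20$, so that $p\le s^{-2}$, and put $v=(1-7/s)p/s$. Let $\xi,\xi'$ be independent, each equal to $1/4$ with probability $16v/(1+16v)$ and to $-4v$ otherwise. They have mean 0 and variance $v$.

On $\{0,1\}^2$, let $P=\mathrm{Ber}(p)^{\otimes2}$. Writing $\delta$ for a point mass, define the signed measures $\phi=\delta_{10}-\delta_{00}$ and $\psi=\delta_{01}-\delta_{00}$. Then $P+\xi\phi+\xi'\psi$ is always a probability distribution, because $4v\le p(1-p)$ and $(1-p)^2\ge1/2$. Define

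$$\nu=\mathbb E\,(P+\xi\phi+\xi\psi)^{\otimes s},\qquad\lambda=\mathbb E\,(P+\xi\phi+\xi'\psi)^{\otimes s}+v\sum_{a\ne b}K_{ab}.$$

Here $K_{ab}$ is the signed product measure with $\phi$ in row $a$, $\psi$ in row $b$, and $\delta_{00}$ in all other rows.

*The law $\lambda$ is a probability distribution.* Each $K_{ab}$ has total mass 0. The correction is negative only on matrices with exactly one 1, where it equals $-(s-1)v$. The event $\xi=\xi'=-4v$ alone gives each such matrix mass at least

$$(1-32v)\,p\,(1-p-4/s)(1-2sp)\ge p(1-7/s)\ge(s-1)v.$$

*Full blocks.* The correction puts mass $s(s-1)v$ on full blocks. This is at least $\alpha:=sp(1-8/s)$.

*Marginals.* Summing out row $a$ or row $b$ annihilates $K_{ab}$. So every row has law $P$ under both distributions. Every pair of rows has, under both, the law

$$P\otimes P+v\,(\phi\otimes\phi+\psi\otimes\psi+\phi\otimes\psi+\psi\otimes\phi).$$

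The first-bit marginal of $\psi$ and the second-bit marginal of $\phi$ vanish. So the correction changes neither column's law, and each column has law $\mathbb E\,\mathrm{Ber}(p+\xi)^{\otimes s}$ under both distributions.

**Combining blocks.** Put $m=1+\lceil1/\alpha\rceil$ and $\alpha'=1/(m-1)\le\alpha$. Write $\lambda=\alpha'\lambda_1+(1-\alpha')\lambda_0$, where $\lambda_1$ is $\lambda$ conditioned on being full. Then $\lambda_0$ is also a probability distribution.

Draw $(I_1,\dots,I_m)$ as the all-ones vector with probability $\alpha'^2$, and as a uniformly random unit vector otherwise. Each $I_i$ has mean $\alpha'^2+(1-\alpha'^2)/m=\alpha'$, and any two are both 1 with probability $\alpha'^2$. So they are pairwise independent.

Given these indicators, draw block $i$ from $\lambda_{I_i}$ independently, and call the resulting law $\mu$. Some block is always full, and any two blocks are independent with law $\lambda$. Properties 1–4 follow.

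Finally, $msp\ge sp/\alpha\ge1$. For $d=1$, $msp\le1+2p$. For $d=2$,

$$msp\le2sp+(1-8/s)^{-1}\le1+18/s\le1+20\sqrt p.\qquad∎$$

## Appendix C. Proof of Lemma 8

The constants $\tau$, $J$ and $\varepsilon_0$ are fixed at the end of the proof.

**Preparing the game.** Start with a game from $(\mathrm H_d)$. To draw an edge of a new game, draw $J$ independent edges $(u_i,v_i,\pi_i)$ and a uniform index $i\in[J]$. The $V$-vertex is $(v_1,\dots,v_J)$. The $U$-vertex consists of $i$ and the same tuple with $v_i$ replaced by $u_i$. The map acts on $\Sigma_V^J\times[Q]$ by applying $\pi_i$ in coordinate $i$ and keeping all other coordinates.

The new game is $d$-to-1, and we reuse the old notation for it. It has three properties.

- Given the $V$-vertex, $i$ is uniform. So any two distinct labels have the same image with probability at most $1/J$.
- In the yes case, label coordinatewise and put $j\in[Q]$ in the last coordinate. This gives labelings $\chi_1,\dots,\chi_Q$ of value at least $1-\varepsilon_0$ that differ at every vertex.
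- In the no case, the value is at most $\varepsilon_0$. Indeed, fixing $i$ and the other $J-1$ vertices turns any labeling into one for the original game.

**The tuples.** Let $Z=V\times\{0,1\}^{\Sigma_V}$. Draw a tuple as follows.

1. Draw $u$ from its marginal, and then edges $(u,v_i,\pi_i)$ for $i\in[m]$, independently given $u$.
2. For each $b\in\Sigma_U$, independently draw $m$ blocks from $\mu$. Index the columns of block $i$ by $\pi_i^{-1}(b)$.
3. For $i\in[m]$ and $h\in[s]$, define $y_{ih}\in\{0,1\}^{\Sigma_V}$ by letting its restriction to $\pi_i^{-1}(b)$ be row $h$ of that block.
4. Independently resample each bit from $\mathrm{Ber}(p)$ with probability $\eta$. Output the $k$ pairs $(v_i,y_{ih})$.

Each entry has the same law $w$, namely the marginal on $V$ times $\mathrm{Ber}(p)^{\Sigma_V}$. The distribution can be listed in polynomial time.

**Yes case.** Let $C_j=\{(v,y):y(\chi_j(v))=1\}$. The indicators are i.i.d. $\mathrm{Ber}(p)$, because the labels are distinct. With probability at least $1-m\varepsilon_0$, the labeling $\chi_j$ satisfies all $m$ edges. The full block at $b=\chi_j(u)$ then puts some entry in $C_j$ before resampling. So the tuple avoids $C_j$ with probability at most $m\varepsilon_0+\eta$.

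**No case.** Write $f_v=f(v,\cdot)$. Norms and means on the cube refer to $\mathrm{Ber}(p)^{\Sigma_V}$. Let $\mathsf T_\gamma$ be the noise operator that keeps each bit with probability $\gamma$ and resamples it otherwise. Put $\mathsf S=\mathsf T_{\sqrt{1-\eta}}$ and $F_v=\mathsf S^2f_v$.

Fix the edges of Step 1. Let $E_\mu$ be the expectation of $\prod_{i,h}F_{v_i}(y_{ih})$ over Steps 2 and 3. The quantity we must bound is the average of $E_\mu$ over Step 1. Define $E_\nu$ in the same way, with $\nu^{\otimes m}$ in place of $\mu$.

*The comparison value.* Under $\nu^{\otimes m}$, the strings for different $i$ are independent. Given the mixture components, $y_{i1},\dots,y_{is}$ are i.i.d. Jensen's inequality therefore gives $E_\nu\ge\prod_i(\mathbb Ef_{v_i})^s$. Averaging over Step 1 and applying Jensen's inequality again,

$$\mathbb E[E_\nu]\ge\mathbb E_u\Big[\big(\mathbb E_{v\mid u}(\mathbb Ef_v)^s\big)^m\Big]\ge(\mathbb E_wf)^k.\tag{8}$$

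*Influences.* Let $\partial_a$ be the difference between setting bit $a$ to 1 and setting it to 0. Put $I_{v,a}=\|\partial_a\mathsf Sf_v\|_2^2$. The Fourier expansion gives

$$\sum_aI_{v,a}\le\frac{\max_{e\in\mathbb N}e(1-\eta)^e}{p(1-p)}\le K:=\frac2{p\eta}.$$

The general hypercontractivity theorem [24, Chapter 10] states that $\|\mathsf T_\gamma f\|_q\le\|f\|_2$ for every real function $f$ on this cube, whenever $q>2$ and $0\le\gamma\le(q-1)^{-1/2}p^{1/2-1/q}$. Fix $q\in(2,3]$ close enough to 2 that it applies to $\mathsf S$. Since $\partial_aF_v=\sqrt{1-\eta}\;\mathsf S\,\partial_a\mathsf Sf_v$,

$$\|\partial_aF_v\|_q\le\sqrt{I_{v,a}}.\tag{9}$$

Let $A_v=\{a:I_{v,a}>\tau\}$, so that $|A_v|\le B:=K/\tau$. Call the outcome of Step 1 *good* if, for every $b$, at most one pair $(i,a)$ has $a\in A_{v_i}$ and $\pi_i(a)=b$.

A given $\pi_i$ merges two labels of $A_{v_i}$ with probability at most $B^2/J$. For $i\ne i'$, the sets $\pi_i(A_{v_i})$ and $\pi_{i'}(A_{v_{i'}})$ meet with probability at most $B^2\varepsilon_0$. To see this, label each $v$ by a random element of $A_v$. Label each $u$ by drawing an edge $(u,v',\pi')$ and projecting a random element of $A_{v'}$. Use an arbitrary label when a list is empty. The expected value of this labeling is at least the meeting probability divided by $B^2$, and it is at most $\varepsilon_0$. Thus

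$$\Pr[\text{not good}]\le mB^2/J+m^2B^2\varepsilon_0.\tag{10}$$

*Replacement.* Fix a good outcome. Replace $\mu$ by $\nu^{\otimes m}$ for one $b$ at a time. By property 2 of Lemma 7, each string has law $\mathrm{Ber}(p)^{\Sigma_V}$ throughout.

At the step for $b$, condition on the blocks at all other labels. Each factor $F_{v_i}(y_{ih})$ becomes a multilinear polynomial in the $d$ bits of its row. For one of these bits, with label $a$, let $\nabla\in[0,1]$ be the largest absolute change in the factor caused by flipping it. The maximum is over the other bit of the row, if there is one. Every coefficient has absolute value at most 2, and at most $2\nabla$ if its monomial contains this bit. The other bit takes each value with probability at least $p$. So (9) gives, over the randomness of the conditioning,

$$\|\nabla\|_2\le\|\nabla\|_q\le\sqrt{I_{v_i,a}/p}.$$

Expand the product into at most $4^k$ monomials. By property 3, a monomial has the same expectation under both laws unless it involves at least three rows and at least two of the $md$ columns. In that case, goodness lets us choose one of its bits with influence at most $\tau$. Choose one further bit from each of two other rows. The coefficient is then at most $2^k\nabla_1\nabla_2\nabla_3$ in absolute value, where $\nabla_3$ belongs to the bit of low influence.

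Let $S_b=\sum_i\sum_{a\in\pi_i^{-1}(b)}I_{v_i,a}$ and $q'=q/(q-2)\ge2$. Hölder's inequality and $\nabla_3\le1$ give

$$\mathbb E[\nabla_1\nabla_2\nabla_3]\le\|\nabla_1\|_q\|\nabla_2\|_q\,(\mathbb E\nabla_3^2)^{1/q'}\le\frac{S_b}p\Big(\frac\tau p\Big)^{1/q'}.$$

The two expectations of a monomial differ by at most 1, and $\sum_bS_b\le mK$. Summing over monomials and steps,

$$|E_\mu-E_\nu|\le8^k\,\frac{mK}p\Big(\frac\tau p\Big)^{1/q'}.\tag{11}$$

**Constants.** Choose $\tau$ so that (11) is at most $\eta$. Then choose $J$ and $\varepsilon_0$ so that (10) is at most $2\eta$ and $m\varepsilon_0\le\eta$. The yes case follows. Since $E_\mu,E_\nu\in[0,1]$, inequality (8) gives $\mathbb E[E_\mu]\ge(\mathbb E_wf)^k-3\eta$ in the no case. ∎

## Appendix D. Proof of Lemma 9

If $p>1/400$, output the hypergraph with no edges. Choose $Q$ with $pQ$ an integer, and list the full vertex set $pQ$ times and the empty set otherwise. The second claim is vacuous, because $\operatorname{err}(p)>1$.

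Otherwise, apply Lemma 8 with $\eta=p/(14\Delta\Lambda)$ and with $Q\ge\eta^{-2}$ such that $pQ$ is an integer. Note that $k\le2\Lambda^2$.

**Construction.** Let $n\ge|Z|/\eta$ be large, and put $n_0=(1-\eta)n$. Make $\lceil w(z)n_0\rceil$ copies of each $z\in Z$, and pad to $n$ vertices with at most $\eta n$ isolated ones. To draw an edge, draw a tuple and replace each entry by an independent uniformly random copy. A given entry equals a given vertex with probability at most $1/n_0$.

Draw $M=\lceil\Delta n_0/(4k)\rceil\le\Delta n_0/(2k)$ independent edges. Then delete every edge that contains a vertex of degree above $\Delta$.

Expected degrees are at most $\Delta/2$. By the Chernoff bound, a given edge is deleted with probability at most $ke^{-\Delta/6}$. The expected number of deletions is therefore at most $n_0/10$. With probability at least $79/80$, fewer than $8n_0$ edges are deleted.

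**Satisfiable case.** For each $j\in[Q]$, take all copies of the elements of $C_j$. There are at most $(p+\eta)n$ of them. Add one vertex from each edge that they miss. By Markov's inequality, with probability at least $0.9$ this adds at most $20\eta M\le10\eta\Delta n$ vertices on average over $j$.

Now add each vertex to further covers until it lies in at least $pQ$ of them. Let $\hat p(z)$ be the fraction of the sets $C_j$ that contain $z$. Independence gives $\mathbb E_w|\hat p-p|\le Q^{-1/2}\le\eta$. So this step raises the average size by at most $\eta n_0+|Z|+\eta n\le3\eta n$. The final average size is at most

$$\big(p+(4+10\Delta)\eta\big)n\le(1+1/\Lambda)pn.$$

**Unsatisfiable case.** Define $\beta\in(0,1)$ by $(1-\beta)^k=80k/\Delta$. Fix a set $X$ of at most $\beta n_0$ vertices, and let $f(z)$ be the fraction of the copies of $z$ outside $X$. Then $\mathbb E_wf\ge1-\beta$. By Lemma 8, a random edge avoids $X$ with probability at least $80k/\Delta-3\eta\ge64k/\Delta$.

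The expected number of sampled edges avoiding $X$ is thus at least $16n_0$. This number is at most $8n_0$ with probability at most $e^{-2n_0}$. There are at most $2^n\le4^{n_0}$ sets $X$. For large $n$, with probability at least $0.9$, every such set misses more edges than are deleted. In that event, every vertex cover has more than $\beta n_0$ vertices.

It remains to estimate $\beta$. We have $\beta=g(\omega p)$, where

$$\omega=\frac{\ln(\Delta/(80k))}{L}\cdot\frac1{kp}\in[0,1].$$

For large $\Lambda$, $\Delta/(80k)\ge\Theta/\Lambda^9$. Together with $kp\le1+\operatorname{err}(p)$, this gives $\omega\ge1-\operatorname{err}(p)-9(\ln\Lambda)/L$. Concavity gives $g(\omega p)\ge\omega\,g(p)$. Since $\eta\le(\ln\Lambda)/L$,

$$\beta n_0\ge\big(1-\operatorname{err}(p)-10(\ln\Lambda)/L\big)\,g(p)\,n.\qquad∎$$
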